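# Calibrating the weighted $L_2$-norm test for high-dimensional mean vectors at exponentially small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Niu, Hong and Bai proved that their weighted $L_2$-norm statistic for comparing $k$ mean vectors is asymptotically normal under a factor model with four moments, balanced samples and a trace condition. We strengthen this to an approximation with vanishing *relative* error. The only distributional assumption is that the standardized one-dimensional projections have bounded moments of some order $q>2$. We apply an explicit random reweighting, whose effect under the null hypothesis is negligible in mean square, and compare the result with an estimated chi-square mixture. For every $r<1-2/q$, the test has size $(1+o(1))\vartheta$ uniformly over levels $\vartheta\ge\exp(-n_*^r)$, where $n_*$ is the smallest sample size. The dimension, the number of groups, the weight matrix and the covariances are unrestricted. For $q>3$ this goes beyond the classical Cramér exponent $1/3$. The exponent $1-2/q$ is optimal, and the asymptotic power of the original test is retained.

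## 1. Introduction

Tests for high-dimensional means are often run in large numbers, for instance over many gene sets or many weight matrices. Each test then has a very small level. A central limit theorem controls the difference between the true and nominal levels, whereas these applications depend on their ratio.

Let $x_{i1},\dots,x_{in_i}\in\mathbb R^p$, $i=1,\dots,k$, be independent i.i.d. samples with means $\mu_i$ and covariance matrices $\Sigma_i$. The problem is to test
$$\mathrm H_0:\mu_1=\dots=\mu_k\qquad\text{against}\qquad \mathrm H_1:\text{not }\mathrm H_0 .$$
Building on Bai and Saranadasa (1996), Chen and Qin (2010) and Hu et al. (2017), Li et al. (2024) introduced a weighted $L_2$-norm statistic $T_n$. Their Theorem 2.1 gives its asymptotic normality under a factor model, comparable sample sizes, a trace condition and a local alternative condition.

Much is known about absolute errors for such statistics. Wang and Xu (2022) and Wang (2026) calibrate two-sample tests under arbitrary covariances, and Lou et al. (2023) allow $2+\delta$ moments and many groups. Rates for degenerate U-statistics appear in Huang et al. (2023) and Liu et al. (2026a). These errors are at best polynomially small, so they give no relative control at exponentially small levels.

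Relative errors are the subject of Cramér-type theorems. For Student's statistic with three moments the range is $\log(1/\vartheta)=o(n^{1/3})$, and skewness prevents a larger one (Shao, 1999; Jing et al., 2003). The same range holds for Hotelling's statistic in fixed dimension (Liu and Shao, 2013; see also Liu et al., 2026b). Fang et al. (2023) obtain it for quadratic forms in fixed dimension under exponential moments, and Wu et al. (2026) for maxima of nondegenerate U-statistics under correlation conditions. Ge et al. (2025) treat self-normalized degenerate U-statistics on the logarithmic scale. In dimension one, a regularized bootstrap reaches $o(n^{1/2})$ under six moments (Liu and Shao, 2014).

We show that a reweighted version of $T_n$ can be calibrated for $\log(1/\vartheta)\le n_*^r$, for any $r<1-2/q$, in every dimension and for all covariances. Under the four moments assumed by Li et al., every $r<1/2$ is allowed. Their central limit theorem follows as a corollary.

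The construction has several precedents. The reduction to one sample is in the spirit of Bennett (1951), and Gretton et al. (2009) calibrate by Gram eigenvalues. Moment-matching multipliers are familiar from Mammen (1993), and weights that cancel skewness from Klartag and Sodin (2012). Here each block of data receives a *pair* of multipliers, chosen to cancel higher-order terms of the statistic and of its estimated null law together.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The letter $g$ denotes an independent standard normal variable or vector. A symmetric matrix is *hollow* if its diagonal is zero. Limits are taken as $n_*=\min_i n_i\to\infty$, and $p$, $k$ and the populations may vary with $n_*$.

Section 2 describes the test, its size and its power. Section 3 shows that the exponent is optimal, and Section 4 discusses limitations. The proofs are in Appendix A.

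## 2. Methodology and main results

### 2.1. Test statistic and its null distribution

Let $W$ be any nonrandom positive semidefinite matrix. The statistic of Li et al. is
$$T_n=\sum_{i=1}^k\frac{k-1}{n_i(n_i-1)}\sum_{j\ne j'}x_{ij}^\top Wx_{ij'}-2\sum_{i<l}\bar x_i^\top W\bar x_l .$$
Its null variance, assumed positive, is
$$\sigma^2=\sum_{i}\frac{2(k-1)^2}{n_i(n_i-1)}\operatorname{tr}\{(W\Sigma_i)^2\}+\sum_{i<l}\frac4{n_in_l}\operatorname{tr}(W\Sigma_iW\Sigma_l).$$
Let $\nu$ and $\Omega$ be the mean and covariance matrix of the stacked vector $(W^{1/2}(\bar x_i-\bar x_l))_{i<l}$. Then $\mathbb ET_n=\Delta:=\|\nu\|^2$ and
$$\Omega=\sum_i n_i^{-1}e_ie_i^\top\otimes W^{1/2}\Sigma_iW^{1/2},\tag{2.1}$$
for vectors $e_i$ with $\|e_i\|^2=k-1$ and $e_i^\top e_l=-1$ when $i\ne l$. In particular, $\sigma^2=(2+o(1))\|\Omega\|_F^2$.

**Assumption M.** There are constants $q>2$ and $\kappa$ such that $\|u^\top(x_{i1}-\mu_i)\|_q\le\kappa(u^\top\Sigma_iu)^{1/2}$ for all $i$ and $u\in\mathbb R^p$.

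Put $N=\lfloor n_*/\log n_*\rfloor$. Split sample $i$ into $N$ blocks of size $m_i=\lfloor n_i/N\rfloor$ and discard the remainder. With $\bar x_{ia}$ the mean of block $a$, define
$$X_a=N^{-1}\big(W^{1/2}(\bar x_{ia}-\bar x_{la})\big)_{i<l},\qquad a=1,\dots,N.$$
These vectors are i.i.d., and they are centered under $\mathrm H_0$.

Let $R=\lceil q\rceil-1$. Independently of the data, draw i.i.d. pairs $(s_a,\xi_a)$ from a law, depending on $N$, with the following properties.

**Assumption R.** For a constant $C_0$, we have $1\le s\le C_0\log N$, $|\xi|\le C_0$ and $\mathbb E(s\xi-1)^2\to0$. Moreover,
$$\mathbb E(s^d\xi^j)=\mathbb E(s^d)\,\mathbb E(g^j)\qquad\text{for }2\le d\le R,\quad 0\le j\le d,\quad d-j\text{ even}.\tag{2.2}$$

**Lemma 2.1.** *For every $q>2$ there are explicit finitely supported laws satisfying Assumption R for all large $N$.*

**Remark 2.1.** Assumption R concerns only the user's randomization. For $q\le4$, put $h=\log N$ and take $(s,\xi)=(h,-1)$ with probability $1/(1+h^3)$, and $(1,1)$ otherwise. Thus a vanishing fraction of the blocks is multiplied by $-h$. The factor model of Li et al., with fourth moments bounded by $m_4$, satisfies Assumption M with $q=4$ and $\kappa^4=\max(3,m_4)$.

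Set $Y_a=s_aX_a$, and let $A$ be the hollow matrix with entries $A_{ab}=Y_a^\top Y_b$ for $a\neq b$. Define
$$\widetilde T_n=\sum_{a\ne b}\xi_a\xi_bA_{ab},\qquad G_A(t)=\mathbb P\Big(\sum_j\lambda_j(A)(g_j^2-1)>t\ \Big|\ A\Big).$$
For a level $\vartheta$, put $L=\log(1/\vartheta)$, $\ell=L+\log N$ and
$$\mathcal E=\big\{0<\|A\|\le2\max(\lambda_1(A),\|A\|_F/\sqrt\ell)\big\}.$$
This event says that negative estimated eigenvalues do not dominate. Its probability tends to one whatever the means. The test rejects on
$$\mathcal R_\vartheta=\mathcal E\cap\{G_A(\widetilde T_n)\le\vartheta\}.$$

**Theorem 2.1.** *Suppose that Assumptions M and R and $\mathrm H_0$ hold, and fix $0<r<1-2/q$. Then*
$$\sup_{\exp(-n_*^r)\le\vartheta\le1}\left|\frac{\mathbb P(\mathcal R_\vartheta)}{\vartheta}-1\right|\to0\qquad\text{and}\qquad\frac{\mathbb E(\widetilde T_n-T_n)^2}{\sigma^2}\to0 .$$
*Both limits are uniform in $p$, $k$, $W$, the sample sizes $n_i\ge n_*$, and the populations satisfying Assumption M with the given $q$ and $\kappa$.*

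Consequently, Bonferroni's procedure asymptotically controls the familywise error of $\exp(n_*^r)$ such tests, each with its own weight matrix.

**Corollary 2.1.** *Under Assumption M, if $\|\Omega\|=o(\sigma)$ and $\nu^\top\Omega\nu=o(\sigma^2)$, then $(T_n-\Delta)/\sigma\xrightarrow{d}\mathrm N(0,1)$.*

By (2.1), Assumptions B and C of Li et al. give $\operatorname{tr}\Omega^4=o(\sigma^4)$, and their Assumptions B and D give $\nu^\top\Omega\nu=o(\sigma^2)$. The corollary therefore contains their Theorem 2.1.

### 2.2. Power of the test

Let $\Phi$ be the standard normal distribution function and $z_\vartheta$ its upper $\vartheta$-quantile.

**Theorem 2.2.** *Suppose that Assumptions M and R hold.*

*(a) If $\vartheta\in(0,1)$ is fixed and $\|\Omega\|=o(\sigma)$, then $\mathbb P(\mathcal R_\vartheta)=\Phi(-z_\vartheta+\Delta/\sigma)+o(1)$.*

*(b) Let $L\to\infty$ with $L\le n_*^r$ for some $r<1-2/q$. If $\Delta\ge(1+c)(\sqrt{2L}\,\sigma+2L\|\Omega\|)$ for a fixed $c>0$, then $\mathbb P(\mathcal R_\vartheta)\to1$.*

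Part (a) is the power function of Li et al., so their gain from weighting is preserved. When $\sqrt L\|\Omega\|=o(\sigma)$, the threshold in (b) is $(1+c+o(1))z_\vartheta\sigma$.

## 3. Optimality of the range

A coin toss has exact size, so a converse must be restricted to tests that reject for large values of the statistic. Take $p=1$, $k=2$, $W=1$ and $n_1=n_2=n_*$, and let $\mathbb P_0$ be the standard normal null law. Under $\mathbb P_0$, the exact critical value of $T_n$ at small levels has order $L/n_*$. Call a sequence of tests, possibly randomized, *proper* if
$$\mathbb P_0(\text{reject},\ T_n<cL/n_*)=o(\vartheta)\qquad\text{for some }c>0.$$

**Theorem 3.1.** *Let $q>2$ and $\vartheta=\exp(-n_*^r)$ with $0<r<1$.*

*(a) The test $\mathcal R_\vartheta$ is proper.*

*(b) Let $r>1-2/q$. There is $\kappa=\kappa(q)$ such that every proper test whose size is $O(\vartheta)$, uniformly over null laws satisfying Assumption M, has size $o(\vartheta)$ under $\mathbb P_0$.*

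Thus no proper test has the relative accuracy of Theorem 2.1 with a larger exponent.

## 4. Conclusions and discussions

The exponent governing relative calibration is $1-2/q$, and its worst case already occurs in dimension one. The relative approximation concerns the reweighted statistic, and its probabilities average over both the data and the multipliers. We do not claim it for the unmodified rule $T_n\ge z_\vartheta\hat\sigma$. The results are asymptotic, and we have not studied finite-sample performance. The boundary $r=1-2/q$ and a nonrandomized version are left open.

## Appendix A. Proofs of main results

### A.1. Proof of Lemma 2.1

Let $\xi^\circ$ follow the Gauss–Hermite quadrature law with $R+1$ nodes. It is bounded and has standard normal moments up to order $2R+1$. Hence the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(\xi^\circ)\mathrm{He}_l(\xi^\circ)=j!\,1\{j=l\}$ for $j,l\le R$.

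Put $h=\log N$ and $\pi_0=1-Rh^{-5/2}$. For each $1\le j\le R$, solve the Vandermonde system
$$\sum_{i=1}^Ri^du_{ij}=-\pi_0h^{5/2-d}\,\mathrm{He}_j(1)\,1\{d\ge3\},\qquad d=1,\dots,R.$$
Then $u_{ij}=O(h^{-1/2})$. Take $s=\xi=1$ with probability $\pi_0$. For each $i\le R$, take $s=ih$ with probability $h^{-5/2}$, and then draw $\xi$ with density $1+\sum_ju_{ij}\mathrm{He}_j/j!$ relative to the law of $\xi^\circ$. This density is positive for large $N$.

By construction, $\mathbb E\,s^d\mathrm{He}_j(\xi)=0$ for $3\le d\le R$ and $1\le j\le R$. The same holds for $d=j=2$, because $\mathrm{He}_2(1)=0$. This gives (2.2). Finally, $\mathbb E(s\xi-1)^2=O(h^{-1/2})$. ∎

### A.2. Proof of Theorem 2.1

We replace the $\xi_a$ one at a time by normal variables, for which $G_A$ is the exact conditional tail. Each error is bounded by a small multiple of a tail probability of the same kind. The resulting inequality is then solved, as in the inductive method of Bolthausen (1984).

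Constants $c,C$ depend only on $q,\kappa,r,C_0$ and on quantities declared fixed. All statements are for large $N$, and all estimates are uniform. With $\varepsilon=N^{1/q-1/2}$, we have
$$\ell\ge\log N,\qquad \ell\varepsilon^2\le N^{-c}.\tag{A.1}$$

#### Preliminary inequalities

Let $\Xi=N\,\mathbb EY_1Y_1^\top$. By (2.2), $\mathbb Es^2=\mathbb E(s\xi)^2\to1$. Therefore
$$\Xi=\mathbb Es^2\,(\Omega'+\nu\nu^\top/N),\qquad\Omega\preceq\Omega'\preceq(1+o(1))\Omega,\tag{A.2}$$
where $\Omega'$ is (2.1) with $Nm_i$ in place of $n_i$.

The Marcinkiewicz–Zygmund inequality gives $\|u^\top X_1\|_q\le C\|u^\top X_1\|_2$. For $M\succeq0$, the Minkowski and Paley–Zygmund inequalities then give
$$\|Y_1^\top MY_1\|_{q/2}\le\frac{C\log^2N}N\operatorname{tr}(M\Xi),\qquad\mathbb P\Big(Y_1^\top MY_1\ge\frac{\operatorname{tr}(M\Xi)}{4N}\Big)\ge c.\tag{A.3}$$
In particular, $\mathbb E\max_aY_a^\top MY_a\le C\varepsilon^2\log^2N\operatorname{tr}(M\Xi)$.

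We use two published inequalities.

- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $w$ has independent standard normal or Rademacher entries, then $|w^\top Mw-\operatorname{tr}M|\le C(\sqrt x\|M\|_F+x\|M\|)$ outside probability $2e^{-x}$.
- *Rudelson (1999).* For at most $N$ independent vectors $y_a$, put $V=\sum y_ay_a^\top$ and $\eta=\log N\cdot\mathbb E\max\|y_a\|^2$. Then $\mathbb E\|V-\mathbb EV\|\le C(\eta+\sqrt{\eta\|\mathbb EV\|})$. No ambient dimension appears, since after symmetrization his lemma is applied in the span of the $y_a$.

Thus, for a fixed matrix $U$ and $J\subset\{1,\dots,N\}$,
$$\mathbb E\Big\|\sum_{a\in J}UY_aY_a^\top U^\top\Big\|\le2\|U\Xi U^\top\|+C\varepsilon^2\log^3N\operatorname{tr}(U\Xi U^\top).\tag{A.4}$$
Also, for a uniformly random subset $J$, any hollow matrix satisfies
$$A=4\,\mathbb E_JA_{JJ^c},\tag{A.5}$$
where $A_{JJ^c}$ keeps the entries in $J\times J^c$ and is zero elsewhere.

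**Lemma A1.** *Whatever the means, $\|A\|_F/\|\Xi\|_F\to1$ in probability, and*
$$\lambda_{\min}(A)=o_P(\|\Xi\|_F/\sqrt\ell),\qquad\|A\|\le\|\Xi\|+o_P(\|\Xi\|+\|\Xi\|_F/\sqrt\ell).$$

**Proof.** Normalize so that $\|\Xi\|_F=1$. By (A.3) applied twice, the $L^{q/2}$ norm of $(Y_1^\top Y_2)^2$ is at most $C\log^4N$ times its mean $N^{-2}$. Write the U-statistic $\|A\|_F^2$ as an average of sums over disjoint pairs. The von Bahr–Esseen inequality with exponent $\min(q/2,2)$ gives the first claim.

Let $\Pi$ be the spectral projection of $\Xi$ for the eigenvalues above $\varepsilon$, so that $\operatorname{tr}(\Pi\Xi)\le1/\varepsilon$. Write $A=A_1-A_2+A_3$. Here $A_1=(Y_a^\top\Pi Y_b)\succeq0$, $A_2$ is its diagonal, and $A_3$ is the hollow Gram matrix of the $(I-\Pi)Y_a$.

With $\eta=\varepsilon\log^3N=o(\ell^{-1/2})$, (A.3) and Rudelson's inequality give
$$\|A_2\|=O_P(\eta),\qquad\|A_1\|\le\|\Xi\|+O_P(\eta+\sqrt{\eta\|\Xi\|}).$$
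Apply (A.4) to $J^c$ conditionally, with $U$ having rows $Y_a^\top(I-\Pi)$, $a\in J$. Then apply it to $J$ with $U=(I-\Pi)\Xi^{1/2}$. This yields $\mathbb E\|(A_3)_{JJ^c}\|^2\le C\varepsilon^2\log^3N$. By (A.5), $\|A_3\|=O_P(\eta)$, and the other claims follow. ∎

#### Smoothed Gaussian tails

In this part $A\ne0$ is a deterministic hollow matrix with eigenvalues $\lambda_j$, and $F=g^\top Ag$. We use barrier potentials, as in Batson et al. (2012):
$$\Upsilon_A^\pm(\tau)=\operatorname{tr}\{(I\mp A/\tau)^{-1}-I\}=\sum_j\frac{\lambda_j^2/\tau^2}{1\mp\lambda_j/\tau},\qquad\Upsilon_A=\frac{\Upsilon_A^++\Upsilon_A^-}2=\sum_j\frac{\lambda_j^2}{\tau^2-\lambda_j^2}.$$
Define $\tau_A>\|A\|$ by $\Upsilon_A(\tau_A)=\ell$, and put $\gamma_A=\Upsilon_A^+(\tau_A)/\ell$. Then
$$\|A\|_F^2/\ell\le\tau_A^2\le\|A\|^2+\|A\|_F^2/\ell,\qquad\gamma_A\ge1+\lambda_{\min}(A)/\tau_A .$$
If $\gamma_A\ge1/2$, then either $\lambda_1\ge\tau_A/2$ or $\|A\|_F^2\ge\ell\tau_A^2/4$. For our random matrix, Lemma A1 therefore gives
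$$\{\gamma_A\ge1/2\}\subset\mathcal E,\qquad\mathbb P(\gamma_A\ge3/4)\to1.\tag{A.6}$$

Fix $\delta\in(0,1)$ and let $\psi(z)=1/(1+e^{-z})$. Define
$$H_A(t)=\mathbb E\,\psi\Big(\frac{F-t}{\delta\tau_A}\Big),\qquad\Lambda_A=-\log H_A.$$
For $A=0$, set $\Lambda_A=\gamma_A=0$. Since $\psi'=\psi(1-\psi)$, we have $0\le\tau_A\Lambda_A'\le1/\delta$. Since $H_A\ge G_A/2$,
$$\mathbb P(\Lambda_A(F)>v)\le2e^{-v}.\tag{A.7}$$
The bounds $\mathbb Ee^{\pm F/(4\tau_A)}\le e^{\ell}$, $\psi(z)\le e^{\delta z/4}$ and $\mathbb P(F\ge-2\|A\|_F)\ge1/2$ give
$$\frac t{4\tau_A}-\ell\le\Lambda_A(t)\le\log4+\frac{(t/\tau_A+2\sqrt\ell)_+}\delta.\tag{A.8}$$
Gaussian integration by parts gives, for Lipschitz $\varphi$,
$$\mathbb E\,F\varphi(F)=2\,\mathbb E\,\|Ag\|^2\varphi'(F).\tag{A.9}$$
Let $\mathbb Q$ be the probability measure with density $\psi((F-t)/(\delta\tau_A))/H_A(t)$. If $\Lambda_A(t)\le C\ell$, this density is at most $e^{C\ell}$, so
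$$\|\cdot\|_{L^m(\mathbb Q)}\le C\|\cdot\|_\ell\qquad(m\le\ell).\tag{A.10}$$

**Lemma A2.** *Fix $0<c_1<C_1$. If $c_1\ell\le\Lambda_A(t)\le C_1\ell$, then $\tau_A\Lambda_A'(t)\ge c$.*

**Proof.** Write $\tau=\tau_A$ and $\varpi=\delta\tau\Lambda_A'(t)=\mathbb E_{\mathbb Q}(1-\psi)$. By (A.8), $t\ge c\ell\tau$. By (A.10) and Hanson–Wright, the $L^2(\mathbb Q)$ norms of $F$ and $\|Ag\|^2$ are at most $C\ell\tau$ and $C\ell\tau^2$. Since $\mathbb Q(F\le t)\le2\varpi$, (A.9) and Cauchy–Schwarz give
$$t(1-2\varpi)-C\ell\tau\sqrt\varpi\le\mathbb E_{\mathbb Q}F=\frac2{\delta\tau}\mathbb E_{\mathbb Q}\|Ag\|^2(1-\psi)\le C\ell\tau\sqrt\varpi .$$
Hence $\varpi\ge c$. ∎

The next lemma describes the effect of adding one vector. For a hollow $A_0\neq0$, write $\tau_0=\tau_{A_0}$, $\Lambda_0=\Lambda_{A_0}$ and $A(u)=\begin{pmatrix}A_0&u\\u^\top&0\end{pmatrix}$.

**Lemma A3.** *(i) For every $u$, $\Lambda_{A(u)}\le\Lambda_0+\log4$.*

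*(ii) There is a positive definite matrix $M$, determined by $A_0$, with the following two properties.*

- *If $B\succeq0$, $\operatorname{tr}B\le\|A_0\|_F^2$ and $\|B\|\le\|A_0\|^2$, then $\operatorname{tr}(MB)\le C\ell\log^2N$.*
- *Fix $C_1$. If $u^\top Mu\le1$, $|b|\le\tau_0$ and $|t|\le C_1\ell\tau_0$, then $x\mapsto\Lambda_{A(xu)}(t+xb)$ and $x\mapsto\gamma_{A(xu)}$ have derivatives of orders $1,\dots,R+1$ bounded by $C$ on $[-1,1]$.*

**Proof.** With $S_\pm=(I\mp A_0/\tau)^{-1}$, block inversion gives
$$\Upsilon^\pm_{A(u)}(\tau)-\Upsilon^\pm_{A_0}(\tau)=\frac{u^\top(S_\pm+S_\pm^2)u}{\tau^2-u^\top S_\pm u}.\tag{A.11}$$
This is nonnegative for $\tau>\|A(u)\|$, so $\tau_{A(u)}\ge\tau_0$. The added term $2g_0u^\top g$ of the quadratic form is symmetric given $g$, and $\psi(\theta z)\ge\psi(z)/2$ for $0<\theta\le1$. This proves (i).

For (ii), work in an ordered eigenbasis of $A_0$. Put $d_j=(1-\lambda_j^2/\tau_0^2)^{-1}$ and $D=\sum d_j(d_j-1)$. Then $\sum(d_j-1)=\ell$ and $\ell\le D\le\ell(1+\ell)$. Define
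$$M=\frac{\log N}{\tau_0^2}\operatorname{diag}\Big(1+\frac\ell j+d_j+\frac{\ell d_j^2}D\Big).$$
The trace bound follows from $\operatorname{tr}B\le\ell\tau_0^2$, $B_{jj}\le\tau_0^2$ and $d_j^2\le1+2d_j(d_j-1)$.

*The scale.* Take complex $x,\zeta$ with $|x|\le2$ and $|\zeta|\le1/(4\ell)$, and set $\tau=\tau_0\sqrt{1+\zeta}$. Then $|\zeta|d_j\le1/2$, and the diagonal entries of $S_\pm$ are at most $Cd_j$ in modulus. So (A.11), with $xu$ in place of $u$, is analytic and bounded by $CD/(\ell\log N)$. On the other hand,
$$\Upsilon_{A_0}(\tau)-\ell=-\zeta\sum_j\frac{d_j(d_j-1)}{1+\zeta d_j},$$
and this sum has real part at least $2D/3$.

By Rouché's theorem, $\Upsilon_{A(xu)}(\tau)=\ell$ has exactly one root $\zeta(x)$ in the disc, and it is analytic in $x$. For real $x$ the root is real and both matrices $I\mp A(xu)/\tau$ are positive definite, so it gives $\tau_{A(xu)}$. Put $\theta(x)=\tau_0/\tau_{A(xu)}$. By Cauchy's estimates, $\theta-1$ and its first $R+1$ derivatives are $O(1/\ell)$ on $[-1,1]$.

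Also $|\Upsilon^+_{A_0}(\tau)|\le C\sum(d_j-1)=C\ell$. Thus $\gamma_{A(xu)}$ has a bounded analytic extension, which proves the claim about $\gamma$.

*A moment bound.* Let $z=(g^\top A_0g-t)/(\delta\tau_0)$, and let $\mathbb Q$ correspond to $A_0$ and $t$. By (A.8), (A.10) applies. We claim that for all integers $m\ge1$,
$$\mathbb E_{\mathbb Q}(u^\top g)^{2m}\le(2m-1)!!\Big(C\sum_j(1+\ell/j)u_j^2\Big)^m.\tag{A.12}$$
For $m>\ell$ this follows from the bound on the density.

For $m\le\ell$, take independent $\chi^2_2$ variables $\eta_i$ and set
$$\Gamma(j_1,\dots,j_m)=\mathbb E\,\psi\Big(z+\sum_{i=1}^m\frac{\lambda_{j_i}\eta_i}{\delta\tau_0}\Big)\Big/\mathbb E\psi(z).$$
The identity $\mathbb E\,g^{2m}\varphi(g^2)=(2m-1)!!\,\mathbb E\varphi(\chi^2_{2m+1})$ shows that
$$\mathbb E_{\mathbb Q}\,g_{j_1}^2\cdots g_{j_m}^2=\Gamma(j_1,\dots,j_m)\prod_j(2m_j-1)!!,$$
where $m_j$ is the multiplicity of $j$. Since $\mathbb Q$ is invariant under coordinate sign changes, the multinomial formula gives
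$$\mathbb E_{\mathbb Q}(u^\top g)^{2m}=(2m-1)!!\sum_{j_1,\dots,j_m}u_{j_1}^2\cdots u_{j_m}^2\,\Gamma(j_1,\dots,j_m).$$
The function $\Gamma$ is nonincreasing in each index. Summing over all smaller indices, and using Hölder's inequality and (A.10), we obtain
$$j_1\cdots j_m\,\Gamma(j_1,\dots,j_m)\le\mathbb E_{\mathbb Q}\prod_i(g_1^2+\dots+g_{j_i}^2)\le\prod_iC(j_i+\ell).$$
This proves (A.12).

*The tail.* Put $y=(2g_0u^\top g-b)/(\delta\tau_0)$ and $V=|z|/\ell+|y|$. For each fixed $C'$, the expectation $\mathbb E_{\mathbb Q}e^{C'V}$ is bounded. For the part $y$, this follows from (A.12), whose bracket is $O(\tau_0^2/\log N)$. For the part $z$, it follows from $\mathbb E_{\mathbb Q}e^{\delta|z|/4}\le e^{C\ell}$ and Jensen's inequality.

Now let
$$H(x)=H_{A(xu)}(t+xb)=\mathbb E\,\psi\big(\theta(x)(z+xy)\big).$$
The function $\theta(x)(z+xy)-z$ and its first $R+1$ derivatives are bounded by $CV$. Moreover $|\psi^{(j)}|\le C\psi$, and $\log\psi$ is 1-Lipschitz. Hence
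$$|H^{(j)}(x)|\le CH(0)\,\mathbb E_{\mathbb Q}e^{CV},\qquad H(x)\ge H(0)e^{-C\mathbb E_{\mathbb Q}V}.$$
The derivatives of $\log H$ are therefore bounded. ∎

**Lemma A4.** *For each $\epsilon>0$ there is $\delta>0$ such that, for every $A$ satisfying $\mathcal E$ and every $t$,*
$$e^{-\epsilon}G_A(t)-Ce^{-2\ell}\le H_A(t)\le e^\epsilon G_A(t)+Ce^{-2\ell}.$$

**Proof.** Write $G=G_A$ and $\tau=\tau_A$. We have $H_A(t)=\mathbb EG(t-\delta\tau\zeta)$ for a logistic variable $\zeta$. It therefore suffices to prove, with absolute constants, that
$$G(t-x\tau)\le e^{C(x+\sqrt x)}\{G(t)+Ce^{-2\ell}\}\qquad(t\in\mathbb R,\ x\ge0).\tag{A.13}$$
On $\mathcal E$, either $\tau^2\le5\lambda_1^2$ or $\ell\tau^2\le5\|A\|_F^2$. In the first case, condition on all eigencoordinates but the first. The hazard rate of $\chi_1^2$ at $y>0$ is at most $C(1+y^{-1/2})$, and (A.13) follows.

In the second case, concavity of the logarithm gives $\mathbb Ee^{-y\|Ag\|^2}\le(1+2y\tau^2)^{-\ell/10}$ for $y>0$. Hence $\mathbb P(\|Ag\|^2\le c\ell\tau^2)\le e^{-2\ell}$ for small $c$. Apply (A.9) with $\varphi(F)=\min\{(F-t+x\tau)_+,x\tau\}$. By Hanson–Wright,
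$$2\,\mathbb E[\|Ag\|^2;\ t-x\tau<F\le t]\le Cx\ell\tau^2\{G(t-x\tau)+e^{-2\ell}\}.$$
Thus $G(t-x\tau)\le e^{Cx}\{G(t)+2e^{-2\ell}\}$ for $x$ below a small constant. Iteration gives (A.13). ∎

#### Replacing the multipliers

Assume $\mathrm H_0$ for the rest of this subsection. A *hybrid* has an index set consisting of $0$ and all but at most two of $1,\dots,N$. The vector $Y_0$ is arbitrary and deterministic, with a standard normal multiplier $w_0$. Every other multiplier $w_a$ has one of three prescribed types:

1. the variable $\xi_a$;
2. an independent copy of $\xi^\circ$ from Section A.1;
3. an independent standard normal variable.

The first two types are bounded. For a hybrid, $A$ denotes the hollow Gram matrix of its vectors, and $B=(Y_a^\top\Xi Y_b)_{a,b}$. The original data correspond to $Y_0=0$ with no index omitted.

**Lemma A5.** *For every hybrid, outside probability $e^{-10\ell}$, we have $A\ne0$ and*
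$$\operatorname{tr}B\le C\|A\|_F^2,\quad\|B\|\le C\|A\|^2,\quad w^\top Bw\le C\ell\tau_A^2,\quad|w^\top Aw|\le C\ell\tau_A .$$

**Proof.** Fix $U$ and a set $J$ of at least $N/4$ indices, and put $V=\sum_JUY_aY_a^\top U^\top$. We first show that, outside probability $e^{-12\ell}$,
$$\operatorname{tr}(U\Xi U^\top)\le C\operatorname{tr}V,\quad\|U\Xi U^\top\|\le C\|V\|,\quad\Big\|\sum_Jw_aUY_a\Big\|^2\le C(\operatorname{tr}V+\ell\|V\|).\tag{A.14}$$
The first two bounds fail with probability at most $e^{-cN}$, by (A.3) and a binomial estimate. For the second, use a top eigenvector of $U\Xi U^\top$.

In the third bound, the terms with normal multipliers are handled by Hanson–Wright, conditionally on the vectors. The other terms are independent and centered. Let $S$ be their sum, and form $S',V'$ from an independent copy of them. By (A.1), (A.4) and Markov's inequality, with probability at least $1/2$,
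$$\|S'\|^2+\operatorname{tr}V'+\ell\|V'\|\le C\{\operatorname{tr}(U\Xi U^\top)+\ell\|U\Xi U^\top\|\}.$$
The summands of $S-S'$ are symmetric. Inserting Rademacher signs and applying Hanson–Wright gives $\|S-S'\|^2\le C\{\operatorname{tr}(V+V')+\ell\|V+V'\|\}$ outside probability $e^{-13\ell}$. Independence of the copy and the first two bounds now give the third.

Next let both $J$ and $J^c$ have at least $N/4$ elements. Apply (A.14) conditionally to $J^c$, with $U$ having rows $Y_a^\top$, $a\in J$. This gives
$$\operatorname{tr}B_{JJ}\le C\|A\|_F^2,\qquad\|B_{JJ}\|\le C\|A\|^2,\qquad\|A_{JJ^c}w\|^2\le C\ell\tau_A^2.$$
Exchanging $J$ and $J^c$ bounds $\operatorname{tr}B$ and $\|B\|$. Applying (A.14) to all indices with $U=\Xi^{1/2}$ bounds $w^\top Bw$. It also gives $\operatorname{tr}B>0$, so $A\ne0$.

Finally, apply (A.14) conditionally to $J$ with $U=\sum_{J^c}w_bY_b^\top$. We obtain
$$|w^\top A_{JJ^c}w|\le C\sqrt\ell\,\|A_{JJ^c}w\|\le C\ell\tau_A.$$
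By Fubini's theorem and Markov's inequality, outside probability $Ce^{-11\ell}$ this holds for all but a fraction $2/N$ of all subsets $J$, and also $\|w\|^2\le CN$. In (A.5) the exceptional subsets contribute at most $C\|A\|$ to $w^\top Aw$. This proves the last bound. ∎

Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$ with bounded derivatives, with $\phi=0$ on $(-\infty,-1]$. Put
$$\Lambda(w)=\Lambda_A(w^\top Aw),\qquad\Psi_v(w)=\chi(\gamma_A)\,\phi(\Lambda(w)-v).$$

**Lemma A6.** *For the original data, $\mathbb E\Psi_L(\xi)-\mathbb E\Psi_L(g)=o(\vartheta)$.*

**Proof.** Let $\pi(v)$ be the supremum of $\mathbb P(\Lambda(w)>v)$ over hybrids omitting at most one index. By Lemma A5 and (A.8), $\pi(K\ell)\le e^{-10\ell}$ for a constant $K\ge1$. Define
$$\omega(v)=\exp\{-L+2(L-v)_+-(v-L)_+/K\},\qquad\Theta=1+\sup_{v\le K\ell}\frac{\pi(v)}{\omega(v)}.$$
For $x\ge0$,
$$\omega(v)\ge e^{-v},\qquad\omega(v-x)\le e^{2x}\omega(v),\qquad\omega(v+x)\le e^{-x/K}\omega(v).$$
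Also $\omega(v)\ge e^{-2\ell}$ for $v\le K\ell$. Thus $\Theta<\infty$, and $\pi(v)\le\Theta\omega(v)+e^{-10\ell}$ for all $v$.

*Step 1: the polynomial part.* Fix $v\le K\ell$, such a hybrid, and an index $a\ne0$. Let $A_0$ and $T_0$ be the matrix and quadratic form with $a$ deleted, and put $\Lambda^0=\Lambda_{A_0}(T_0)$. Then $A=A(u)$ and $w^\top Aw=T_0+w_ab$, where
$$u=(Y_c^\top Y_a)_{c\ne a},\qquad b=2\sum_{c\ne a}w_cY_c^\top Y_a .$$
Let $\mathcal F$ be generated by $(Y_c,w_c)_{c\ne a}$, and let $\mathcal G\in\mathcal F$ be the event of Lemma A5 for the deleted system. With $M$ from Lemma A3, set
$$Z^2=u^\top Mu+(w_ab/\tau_0)^2,\qquad\mathcal S=\mathcal G\cap\{Z\le1\}.$$
By (A.3) and (A.1), there is a constant $\beta\in(0,1]$ such that on $\mathcal G$,
$$\mathbb E(Z^q\mid\mathcal F)\le C(\ell\log^4N/N)^{q/2}\le N^{-1-\beta}.\tag{A.15}$$
On $\mathcal S$, Lemma A3 gives $|\Lambda(w)-\Lambda^0|\le C$. Hence, for all $y$,
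$$\mathbb P(\mathcal G,\ \Lambda^0>y)\le2\pi(y-C).\tag{A.16}$$

On $\mathcal G$, consider the smooth function $f(u,b)=\chi(\gamma_{A(u)})\phi(\Lambda_{A(u)}(T_0+b)-v)$. Let $P$ be its Taylor polynomial of degree $R$ at the origin. Since $R\le q\le R+1$, Lemma A3 applied along rays gives
$$\big|\Psi_v(w)1\{Z\le1\}-P(u,w_ab)\big|\le CZ^q\,1\{\Lambda^0>v-C\}.$$
By (A.15) and (A.16),
$$\mathbb E\big|\Psi_v(w)1_{\mathcal S}-P(u,w_ab)1_{\mathcal G}\big|\le CN^{-1-\beta}\Theta\omega(v).\tag{A.17}$$

The function $f$ is even in $u$. So $P(u,w_ab)$ is a sum of terms $s_a^dw_a^jP_{dj}(X_a)$ with $d-j$ even. Here $P_{dj}$ is homogeneous of degree $d\le R$ and has $\mathcal F$-measurable coefficients. Terms with $d=1$ have conditional mean zero, because $X_a$ is centered. Terms with $d\ge2$ have the same conditional mean for all three types of $w_a$, by (2.2). Therefore $\mathbb E[P(u,w_ab)1_{\mathcal G}]$ does not depend on the type of $w_a$.

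*Step 2: large increments.* We show that, when $w_a$ has a bounded type,
$$\mathbb P(\Lambda(w)>v-1,\ \mathcal S^c)=o(N^{-1})\,\Theta\omega(v).\tag{A.18}$$
Suppose first that $v\le\beta\ell/4$. Either $v\le L/2$ and $\omega(v)\ge1$, or $L<\ell/2$ and so $\ell\le2\log N$. In both cases $\omega(v)\ge N^{-\beta/2}$, and (A.15) suffices.

Now let $v>\beta\ell/4$ and put $h=(\delta\beta/4)\log N$. The event $\mathcal G^c$ is negligible. If $\Lambda(w)>v-1$ and $|w_ab|\le h\tau_A$, Lemma A3(i) gives $\Lambda^0>v-3-h/\delta$. By (A.15) and (A.16), this case contributes at most
$$2N^{-1-\beta}\pi(v-C-h/\delta)\le CN^{-1-\beta/2}\Theta\omega(v).$$
Up to this point the type of $w_a$ has played no role.

There remains the event
$$\mathcal B=\{\Lambda(w)>v-1,\ |w_ab|>h\tau_A\}.$$
Fix a large $\rho$ and take a fresh normal variable $g_a$. Since $w_a$ is bounded, on $\mathcal B$ we have $g_ab\ge w_ab+\rho h\tau_A$ with conditional probability at least $c_\rho>0$. In that case Lemma A2 gives
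$$\Lambda_A(T_0+g_ab)\ge\min(v-1+c\rho h,\ 2K\ell),$$
with $c$ independent of $\rho$. The left side is the value of $\Lambda$ for another hybrid. Therefore
$$\mathbb P(\mathcal B)\le C_\rho\{\Theta\omega(v)e^{-c\rho h/K}+e^{-10\ell}\}.$$
Choosing $\rho$ so that $c\rho h/K\ge2\log N$ proves (A.18).

*Step 3: the upper bound.* By (A.17), (A.18) and $\Psi_v\ge0$, replacing a bounded multiplier by a normal one decreases $\mathbb E\Psi_v$ by at most $o(N^{-1})\Theta\omega(v)$. After at most $N$ replacements,
$$\mathbb E\Psi_v(w)\le\mathbb E\Psi_v(g)+o(1)\Theta\omega(v).\tag{A.19}$$
Apply this with $\chi=1$ and $\phi=1$ on $[0,\infty)$. By (A.7), $\Theta\le1+2e+o(1)\Theta$, so $\Theta\le7$. Since $\omega(L)=\vartheta$, (A.19) proves one direction of the lemma.

Between the two bounded types, replacement works in both directions. So we also have
$$\mathbb E\Psi_L(\xi)=\mathbb E\Psi_L(\xi^\circ)+o(\vartheta).\tag{A.20}$$

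*Step 4: the lower bound.* Take the original data and $v=L$. Let $\mathcal T$ be the event that, for every $a$, $A_0\neq0$ and $u^\top Mu\le1/\log N$. It depends only on the $Y_a$, and $\mathbb P(\mathcal T)\to1$ by (A.15).

In $\mathbb E[\Psi_L1_{\mathcal T}]$, replace the $\xi_a^\circ$ successively by $g_a$. Both types are independent of the $Y$'s and have the same first $R$ moments. The polynomial parts therefore still agree after multiplication by $1_{\mathcal T}$. It remains only to bound $\mathbb P(\mathcal B\cap\mathcal T)$ when $w_a=g_a$ and $L>\beta\ell/4$.

Let $A^*=A(\rho u)$ for a fixed large $\rho$. On $\mathcal T$ we have $\rho^2u^\top Mu\le1$. Lemma A3(ii) with $C_1=8K+4$, together with (A.8) and monotonicity, gives $\Lambda_{A^*}\ge\min(\Lambda_{A_0},2K\ell)-C$ on the whole line. Lemmas A2 and A3(i) then show that, on $\mathcal B\cap\mathcal T$,
$$\Lambda_{A^*}(T_0+\rho|g_ab|)\ge\min\{L+c(\rho-1)h,\ 2K\ell\}-C.$$
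Given $Y_a$, each of $\Lambda_{A^*}(T_0\pm\rho g_ab)$ is distributed as $\Lambda$ for a hybrid with $a$ omitted and $Y_0=\rho Y_a$. Since $\Theta\le7$, a large $\rho$ gives $\mathbb P(\mathcal B\cap\mathcal T)=o(\vartheta/N)$. Hence
$$\mathbb E\Psi_L(\xi^\circ)\ge\mathbb E[\Psi_L(g)1_{\mathcal T}]-o(\vartheta)\ge\mathbb E\Psi_L(g)-2e\vartheta\,\mathbb P(\mathcal T^c)-o(\vartheta),$$
where the last step uses (A.7) conditionally on the $Y$'s. Together with (A.20), this finishes the proof. ∎

#### Completion of the proof

Fix $\epsilon\in(0,1/4)$ and take $\delta$ from Lemma A4. Note that $e^{-2\ell}=o(\vartheta)$, and that $G_A(g^\top Ag)$ is conditionally uniform when $A\neq0$.

On $\mathcal R_\vartheta$ we have $\Lambda(\xi)\ge L-2\epsilon$. Use Lemma A6 with $\chi=1$ and $1_{[-2\epsilon,\infty)}\le\phi\le1_{[-3\epsilon,\infty)}$. By Lemma A4 and (A.7),
$$\mathbb P(\mathcal R_\vartheta)\le e^{5\epsilon}\vartheta+2e\vartheta\,\mathbb P(\mathcal E^c)+o(\vartheta).$$
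Next take $1_{[3/4,\infty)}\le\chi\le1_{[1/2,\infty)}$ and $1_{[3\epsilon,\infty)}\le\phi\le1_{[2\epsilon,\infty)}$. By (A.6) and Lemma A4, $\Psi_L(\xi)\le1_{\mathcal R_\vartheta}$. Hence
$$\mathbb P(\mathcal R_\vartheta)\ge e^{-5\epsilon}\vartheta\,\mathbb P(\gamma_A\ge3/4)-o(\vartheta).$$
Using (A.6) and letting $\epsilon\downarrow0$ proves the first assertion.

For the second, put $T^\flat=\sum_{a\ne b}X_a^\top X_b$. Both $T^\flat$ and $T_n$ are linear combinations of the orthogonal variables $(x_{ij}-\mu_i)^\top W(x_{lj'}-\mu_l)$, indexed by unordered pairs of distinct observations. For each $(i,l)$ their coefficients agree up to a factor $1+o(1)$, except for an $o(1)$ fraction of pairs. The exceptional pairs contain a discarded observation or share a block number, and have coefficient zero in $T^\flat$. Thus $\mathbb E(T^\flat-T_n)^2=o(\sigma^2)$. Orthogonality also gives
$$\mathbb E(\widetilde T_n-T^\flat)^2=\mathbb E(s_1\xi_1s_2\xi_2-1)^2\;\mathbb E(T^\flat)^2=o(\sigma^2).\qquad∎$$

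### A.3. Proofs of Corollary 2.1 and Theorem 2.2

Suppose that $\|\Omega\|=o(\sigma)$ and $\Delta=O(\sigma)$. By (A.2), Lemma A1 and Lyapunov's theorem,
$$\sup_x|G_A(\sigma x)-1+\Phi(x)|\to0\quad\text{in probability}.\tag{A.21}$$
Let $T_n^0$ and $\widetilde T_n^0$ be the statistics computed from the centered observations. Theorem 2.1 at fixed levels, (A.6) and (A.21) show that $\widetilde T^0_n/\sigma$ and $T_n^0/\sigma$ are asymptotically standard normal. The remainder $T_n-T_n^0-\Delta$ is centered with variance $4\nu^\top\Omega\nu$. This proves Corollary 2.1.

Expanding $X_a$ about its mean $\nu/N$ gives, for arbitrary means,
$$\widetilde T_n=\widetilde T_n^0+\Delta(1+o_P(1))+O_P\big(\sqrt{\Delta\|\Omega\|}\big).\tag{A.22}$$
Also $G_A(2\sqrt L\|A\|_F+2L\|A\|)\le\vartheta$ (Boucheron et al., 2013, Example 2.12). By (A.2) and Lemma A1, the upper $\vartheta$-quantile of the reference law is therefore at most
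$$(1+o_P(1))(\sqrt{2L}\,\sigma+2L\|\Omega\|)+O_P(L\Delta/N).$$
In case (b), and in case (a) with $\Delta/\sigma\to\infty$, (A.22) gives $\widetilde T_n/\Delta\to1$ in probability. Since $\mathbb P(\mathcal E)\to1$, the power tends to one. In case (a) with $\Delta=O(\sigma)$, use (A.21) and (A.22). Passing to subsequences completes the proof. ∎

### A.4. Proof of Theorem 3.1

Write $m=n_*$ and $U=\bar x_1-\bar x_2$. Then $T_n=U^2-(\hat v_1+\hat v_2)/m$, where $\hat v_i$ are the unbiased sample variances.

(a) Under $\mathbb P_0$ the $X_a$ are i.i.d. centered normal, with $N\,\mathbb EX_1^2\sim2/m$. We may discard events of probability $o(\vartheta)$. With $Y=(Y_a)_{a\le N}$, standard normal tail bounds allow us to assume that $\|Y\|^2\ge c/m$, $\max_aY_a^2=o(\|Y\|^2)$ and $\hat v_1,\hat v_2\le2$.

We have $g^\top Ag=(Y^\top g)^2-\sum_aY_a^2g_a^2$. The first term exceeds $L\|Y\|^2$ with conditional probability greater than $2\vartheta$. By Hanson–Wright, the second exceeds $L\|Y\|^2/2$ with conditional probability at most $\vartheta$. Rejection therefore forces
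$$\Big(\sum_as_a\xi_aX_a\Big)^2\ge\widetilde T_n\ge L\|Y\|^2/2\ge cL/m .$$
By Hoeffding's inequality we may also assume $\sum_a(s_a\xi_a-1)^2=o(N)$. Given such multipliers, $\sum_as_a\xi_aX_a-U$ is centered normal with variance $o(1/m)$. It is thus $o(\sqrt{L/m})$ outside probability $o(\vartheta)$. So, outside probability $o(\vartheta)$, rejection implies $T_n\ge c'L/m$.

(b) Put $d=m^{1/q}/(m-1)$. Under $\mathbb P_\pm$, let the first population be
$$(1-m^{-1})\,\mathrm N(\pm d,1)+m^{-1}\delta_{\mp m^{1/q}},$$
and let the second be its reflection. Both have mean zero, variance at least $1/2$ and bounded $q$th moment. Hence $\mathbb P_\pm$ and $\mathbb P_0$ satisfy $\mathrm H_0$ and Assumption M for some $\kappa(q)$.

Let $\varphi$ be the test function. Keeping only the samples that contain no atom gives
$$\mathbb E_\pm\varphi\ge(1-m^{-1})^{2m}\,\mathbb E_0\big[\varphi\,e^{\pm mdU-md^2}\big],$$
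where $md^2\to0$. On $\{T_n\ge cL/m\}$ we have $md|U|\ge\sqrt{cL}\,m^{1/q-1/2}$, which tends to infinity because $r>1-2/q$. Since $\mathbb E_\pm\varphi=O(\vartheta)$, it follows that $\mathbb E_0[\varphi;\,T_n\ge cL/m]=o(\vartheta)$. Properness now gives $\mathbb E_0\varphi=o(\vartheta)$. ∎

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 1704–1721.

Bennett, B. M. (1951). Note on a solution of the generalized Behrens–Fisher problem. *Ann. Inst. Statist. Math.* 2, 87–90.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

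Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cramér-type moderate deviation for quadratic forms with a fast rate. *Bernoulli* 29, 2466–2491.

Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate U-statistics. arXiv:2501.03915.

Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. (2009). A fast, consistent kernel two-sample test. *Adv. Neural Inf. Process. Syst.* 22.

Hu, J., Bai, Z., Wang, C. and Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. *Ann. Inst. Statist. Math.* 69, 365–387.

Huang, K. H., Liu, X., Duncan, A. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Conference on Learning Theory*, 3827–3918.

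Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31, 2167–2215.

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 403–419.

Li, J., Niu, Z., Hong, S. and Bai, Z. (2024). Test for high-dimensional mean vectors via the weighted $L_2$-norm. arXiv preprint.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026a). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026b). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Ann. Statist.* 41, 296–322.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

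Lou, Z., Zhang, X. and Wu, W. B. (2023). High dimensional analysis of variance in multivariate linear regression. arXiv:2301.04209.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21, 255–285.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164, 60–72.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* 12, 385–398.

Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109, 1117–1132.

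Wu, W., Yang, B., Zhou, W.-X. and Guo, X. (2026). Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435.
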